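# Sharp Global Convergence Conditions for Newton Non-stationary Multisplitting Methods on Convex Equations with M-matrix Jacobians

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Li and Li [1] studied the local convergence of Newton's method with a non-stationary multisplitting as inner solver. This paper determines when such methods converge globally. We consider convex maps whose Jacobians are M-matrices with diagonal entries at least 1 and absolute off-diagonal row sums at most $\rho<1$. Exact Newton iteration converges globally on this class. If every processor makes at least $p$ unrelaxed sweeps per Newton step, then every multisplitting converges from every starting point when

$$\rho^p<\min\{1-\rho,\ (1-\rho)^2/\rho^2\}.$$

If the inequality is strictly reversed, some multisplitting is attracted to a cycle on a smooth problem of the class, even from a point with $F(x^0)>0$. We also find the thresholds for Newton–Gauss–Seidel and for Jacobi sweeps with counts between any two given bounds. All are exact in the worst case over the class, apart from the cases of equality. The convergence results extend to relaxation factors below one. Damping cannot remove the restriction on $p$, but a componentwise cap can.

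**Keywords:** Nonlinear equations, Non-stationary multisplitting, Global convergence, M-matrix, Modified policy iteration

## 1 Introduction

We study the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n. \tag{1}$$

At a point $x$, the Newton equations for the next iterate $y$ are

$$Ay=g,\qquad A=F'(x),\quad g=Ax-F(x). \tag{2}$$

Suppose that $F$ is convex and continuously differentiable, has a zero, and satisfies $F'(x)^{-1}\ge0$ everywhere. Then Newton's method converges from every starting point [2]. In a parallel computation, however, each processor applies only some relaxation sweeps to (2), and different processors apply different numbers. We ask how many sweeps are needed to keep global convergence.

In 1967, Ortega and Rheinboldt [3] proved monotone convergence of Newton–Gauss–Seidel methods from points with $F(x^0)\ge0$. In 1971, Moré [4] gave sufficient conditions for convergence from arbitrary points. O'Leary and White [5] introduced multisplittings in 1985, White [6] applied them to nonlinear problems, and Bru, Elsner and Neumann [7] let the number of sweeps vary. Arnal, Migallón and Penadés [8] studied non-stationary parallel Newton methods for monotone matrices and H-matrices. In [1], Zhang, Li and Li treated multi-parameter USAOR sweeps near a solution whose Jacobian is an H-matrix.

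For Bellman equations, Newton–Jacobi iteration is modified policy iteration [9], which converges from every point when all components receive the same number of sweeps [10]. Williams and Baird [11] found cycles when policies and values are updated asynchronously. Bertsekas and Tsitsiklis [12] showed that evaluation errors can be amplified by a factor of order $(1-\rho)^{-2}$. Our upper bounds follow [10, 13, 14] in tracking one sign of the residual, and our examples draw on the mechanisms of [11, 12]. In our setting the whole Jacobian is renewed at every step, every component receives at least $p$ sweeps, and no error is injected from outside. We know of no earlier exact thresholds in this setting.

Throughout, $e=(1,\dots,1)^T$ and $\|\cdot\|$ is the maximum norm. Inequalities, maxima and minima are componentwise, and $x^\pm=\max\{\pm x,0\}$. If each $F_i$ is convex, a *Jacobian* at $x$ is any matrix whose $i$th row is a subgradient of $F_i$ at $x$.

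**Definition 1.1.** For $0<\rho<1$, the class $\mathcal C(\rho)$ consists of the maps $F$, in any dimension, with convex components and such that every Jacobian $A=D-B$, where $D=\operatorname{diag}(A)=\operatorname{diag}(d_i)$, satisfies

$$D\ge I,\qquad B\ge0,\qquad Be\le\rho e. \tag{3}$$

The method studied below is invariant under positive diagonal scalings of equations and unknowns, so (3) need only hold after scaling. This covers $A_0x+\phi(x)=b$ with a nonsingular M-matrix $A_0$ and a convex nondecreasing diagonal map $\phi$. It also covers discounted Bellman equations without self-transitions.

**Lemma 1.2.** *Every $F\in\mathcal C(\rho)$ has exactly one zero $x^*$.*

*Proof.* By (3) and the mean value theorem for convex functions, the equation $F_i=0$ determines $x_i$ as a $\rho$-Lipschitz function of the other variables. Apply the contraction principle. ∎

## 2 Newton Non-stationary Multisplitting Method

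Fix $\omega,\gamma\in(0,1]$ and an integer $p\ge1$. A *sweep* for (2) is a step $y\mapsto\tilde y$ of the form

$$(D-\alpha B')\tilde y=[(1-\alpha)D+\alpha(B-B')]y+\alpha g,\qquad 0\le B'\le B,\quad \omega\le\alpha\le1. \tag{4}$$

Both $B'$ and $\alpha$ may change from sweep to sweep. The sweep is *unrelaxed* if $\alpha=1$, and is a *Jacobi sweep* if also $B'=0$. Point and block Gauss–Seidel sweeps are included.

If $B=L_t+U_t$ with $L_t,U_t\ge0$, a USAOR step of [1] consists of two sweeps, with $B'=(\beta_t/\alpha_t)U_t$ and $B'=(\xi_t/\eta_t)L_t$. Here we require $0\le\beta_t\le\alpha_t$, $0\le\xi_t\le\eta_t$ and $\alpha_t,\eta_t\in[\omega,1]$.

Let $E_1,\dots,E_r$ be nonnegative diagonal matrices with sum $I$.

**Algorithm 1.** Given $x^0$, repeat for $k=0,1,\dots$:

(I) Form (2) at $x=x^k$.

(II) For $t=1,\dots,r$ in parallel, apply $q(k,t)\ge p$ sweeps to $x^k$, obtaining $y_t$.

(III) Set $y=\sum_tE_ty_t$ and $x^{k+1}=(1-\gamma)x^k+\gamma y$.

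We write

$$\theta=(1-\omega+\omega\rho)^p,\qquad \kappa=\frac1{1-\rho},$$

and, for integers $q\ge p$,

$$\Lambda_1=\rho^p+\rho^{p+1}+\dots+\rho^q,\qquad \Lambda_2=\rho+\sum_{j=2}^{q}\rho^{p+j}.$$

Table 1 summarizes Theorems 3.3 and 3.4.

**Table 1.** Thresholds for global convergence on $\mathcal C(\rho)$ when $\omega=\gamma=1$

| Inner iteration | Condition | Least $p$ as $\rho\to1$ |
|---|---|---|
| Jacobi, all counts $p$ | none | $1$ |
| Jacobi, counts in $[p,p+1]$ | $\rho^p(1+\rho)<1$ | $\sim\kappa\ln2$ |
| Gauss–Seidel, one processor | $\rho^p<1-\rho$ | $\sim\kappa\ln\kappa$ |
| Jacobi, counts in $[p,q]$, $q\ge p+2$ | $\Lambda_1<1$ and $\Lambda_2<1$ | $\sim2\kappa\ln\kappa$ |
| Arbitrary multisplitting | $\rho^p<\min\{1-\rho,(1-\rho)^2/\rho^2\}$ | $\sim2\kappa\ln\kappa$ |

Define the commuting, order-preserving affine maps

$$Jz=D^{-1}(Bz+g),\qquad J_\omega z=(1-\omega)z+\omega Jz.$$

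The linear part of $J_\omega$ is $P=(1-\omega)I+\omega D^{-1}B$. Put $Q=DPD^{-1}=(1-\omega)I+\omega BD^{-1}$. Then

$$P,Q\ge0,\qquad P^pe\le\theta e,\qquad Q^pe\le\theta e,\qquad g-Az=D(Jz-z). \tag{5}$$

**Lemma 2.1.** *Suppose that $Jz\le z$ and $v\le z$. If $\tilde v$ results from at least $p$ sweeps applied to $v$, then $\tilde v\le J_\omega^pz\le J_\omega z$. The same holds with all inequalities reversed.*

*Proof.* The Neumann series gives $(D-\alpha B')^{-1}\ge D^{-1}$. Thus a sweep preserves order, and it sends $z$ to

$$z-\alpha(D-\alpha B')^{-1}D(z-Jz)\le z-\omega(z-Jz)=J_\omega z\le z.$$

Also $J(J_\omega z)=J_\omega(Jz)\le J_\omega z$, so the argument can be repeated with $J_\omega z$ in place of $z$. The reversed case is symmetric. ∎

## 3 Convergence Analysis

### 3.1 Sufficient conditions

Translate so that $x^*=0$. Consider one outer step from $x$, and put

$$X=\|x^+\|,\qquad Y=\|x^-\|,\qquad R=\|F(x)^-\|.$$

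Fix a Jacobian $A^*$ at $0$, and let $K$ be its largest diagonal entry. Convexity gives $0\ge F(x)-Ax$ and $F(x)\ge A^*x$. Hence

$$g\ge0,\qquad -F_i(x)\le\rho X+KY-x_i. \tag{6}$$

We enclose the inner iterates by two families of vectors:

$$\underline x_0=\overline x_0=x,\qquad \underline x_{\ell+1}=\min\{x,J\underline x_\ell\},\qquad \overline x_{\ell+1}=\max\{x,J\overline x_\ell\}.$$

Both recursions are contractions, so they have limits $\underline x_\infty$ and $\overline x_\infty$. Write $s_\ell=(1-\rho^\ell)/(1-\rho)$ for $0\le\ell\le\infty$. Let $\chi_\ell=0$ for $\ell\le1$ and $\chi_\ell=1$ otherwise.

**Lemma 3.1.** *For $0\le\ell\le\infty$,*

$$\underline x_\ell\ge-Ye,\qquad \overline x_\ell-x\le s_\ell Re,$$

$$D(J\overline x_\ell-\underline x_\ell)\le\Gamma_\ell e,\qquad\text{where }\ \Gamma_\ell=\max\{s_{\ell+1}R,\ \chi_\ell\rho(X+Y)\}.$$

*Proof.* It suffices to treat finite $\ell$. The first bound follows by induction from $g\ge0$. The second follows by induction from

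$$D(J\overline x_\ell-x)=B(\overline x_\ell-x)-F(x)\le(\rho s_\ell+1)Re=s_{\ell+1}Re. \tag{7}$$

For the third bound, (7) settles every row with $(\underline x_\ell)_i=x_i$, including all rows when $\ell=0$. In any other row, $(\underline x_\ell)_i=(J\underline x_{\ell-1})_i$, so the left side equals $(B(\overline x_\ell-\underline x_{\ell-1}))_i$. By induction and $D\ge I$,

$$\overline x_\ell-\underline x_{\ell-1}=\max\{x-\underline x_{\ell-1},\ J\overline x_{\ell-1}-\underline x_{\ell-1}\}\le\max\{\chi_\ell(X+Y),\ \Gamma_{\ell-1}\}e.$$

Multiplying by $B$ proves the claim, because $\rho\Gamma_{\ell-1}\le\Gamma_\ell$. ∎

We distinguish four cases.

- **(a)** The multisplitting is arbitrary. Put $q=\infty$ and $\chi=1$.
- **(b)** There is one processor. Put $q=\infty$ and $\chi=0$.
- **(c)** All sweeps are Jacobi sweeps and $p\le q(k,t)\le q<\infty$. Put $\omega=1$ and $\chi=\chi_{q-p}$.
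- **(d)** As in (a), but $B$ is independent of $x$, so that the system is almost linear.

**Lemma 3.2.** *Let $\ell=q-p$. The vector $y$ of Step (III) satisfies*

$$y\ge-\theta Ye, \tag{8}$$

$$g-Ay\le\theta\max\{s_{\ell+1}R,\ \chi\rho(X+Y)\}e, \tag{9}$$

$$y_i\le x_i+\frac{\omega_i}{d_i}(\rho X+Z-x_i)\quad\text{for some }\omega_i\in\{\omega,1\}, \tag{10}$$

*where $Z=\rho s_{q-1}R+KY$. In case (d), inequality (10) also holds with $Z=\kappa KY$.*

*Proof.* We first show that

$$J_\omega^p\underline x_\ell\le y\le J_\omega^p\overline x_\ell. \tag{11}$$

If $q=\infty$, then $J\overline x_\infty\le\overline x_\infty$, $J\underline x_\infty\ge\underline x_\infty$ and $\underline x_\infty\le x\le\overline x_\infty$. So Lemma 2.1 gives (11) for each $y_t$. In case (c), use $\underline x_\ell\le J^jx\le\overline x_\ell$ for $0\le j\le\ell$ and apply $J^p$. Weighting by the $E_t$ preserves the bounds.

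Inequality (8) follows from (11), Lemma 3.1, (5) and $g\ge0$. Next,

$$g-Ay=D(Jy-y)\le D(J_\omega^pJ\overline x_\ell-J_\omega^p\underline x_\ell)=Q^pD(J\overline x_\ell-\underline x_\ell)\le\theta\Gamma_\ell e.$$

This proves (9) except in case (b).

In case (b), each sweep multiplies the linear residual by the nonnegative matrix $[(1-\alpha)D+\alpha(B-B')](D-\alpha B')^{-1}$. Let $T$ be the product of these matrices. Then $g-Ay=-TF(x)\le R\,Te$. Apply the same sweeps to the homogeneous system, starting from $z=A^{-1}e$. The result $\tilde z$ satisfies $A\tilde z=Te$, and Lemma 2.1 gives $0\le\tilde z\le P^pz$. Since $0\le z\le\kappa e$ and $Dz=e+Bz\le\kappa e$, we get

$$Te\le D\tilde z\le Q^pDz\le\theta\kappa e.$$

This is (9) with $\chi=0$.

For (10), we claim that

$$y_i\le(1-\omega_i)x_i+\omega_i(J\overline x_{q-1})_i. \tag{12}$$

If $q=\infty$, this holds because $y\le J_\omega\overline x_\infty$ and $(\overline x_\infty)_i$ equals either $x_i$ or $(J\overline x_\infty)_i$. In case (c), it holds because $J^p\overline x_{q-p}\le J\overline x_{q-1}$. The identity in (7), Lemma 3.1 and (6) give

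$$d_i(J\overline x_{q-1}-x)_i\le\rho s_{q-1}R+\rho X+KY-x_i.$$

Together with (12), this proves (10).

In case (d), $F_i(x)=\psi_i(x_i)-(Bx)_i$ with $\psi_i(x_i)\ge x_i-KY$. Therefore $g_i\le(d_i-1)x_i+KY$. With $W=X+\kappa KY$, we obtain

$$(J(We))_i\le x_i+\frac{\rho X+\kappa KY-x_i}{d_i}\le W.$$

Hence $\overline x_\infty\le We$ and $J\overline x_\infty\le J(We)$. Now use (12). ∎

**Theorem 3.3.** *Let $F\in\mathcal C(\rho)$ and $\omega,\gamma\in(0,1]$. Algorithm 1 converges R-linearly to $x^*$ from every $x^0$:*

- *in case (a), if $\theta<\min\{1-\rho,\ (1-\rho)^2/\rho^2\}$;*
- *in case (b), if $\theta<1-\rho$;*
- *in case (c), if $\Lambda_1<1$ and, when $q\ge p+2$, also $\Lambda_2<1$;*
- *in case (d), always.*

*Proof.* In cases (a)–(c), the hypothesis says exactly that

$$\theta s_{\ell+1}<1,\qquad \rho+\chi\theta\rho^2s_{q-1}<1.$$

Choose $\lambda>\chi\theta\rho$ with $\rho+\rho s_{q-1}\lambda<1$. Then choose $\varepsilon>0$ so small that

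$$\tau=\max\{\theta s_{\ell+1},\ \chi\theta\rho(1+\varepsilon)/\lambda,\ \rho+\rho s_{q-1}\lambda+K\varepsilon\}<1.$$

Put $V(x)=\max\{X,\ R/\lambda,\ Y/\varepsilon\}$, and let $x'$ be the next iterate. By convexity,

$$-F(x')\le-F(x)-A(x'-x)=-(1-\gamma)F(x)+\gamma(g-Ay).$$

Thus (8) and (9) bound the new values of $Y/\varepsilon$ and $R/\lambda$ by $(1-\gamma+\gamma\tau)V(x)$. With $t_i=\gamma\omega_i/d_i\in(0,1]$, inequality (10) gives $x_i'\le(1-t_i+t_i\tau)V(x)$. Hence

$$V(x')\le\Big(1-\frac{\gamma\omega(1-\tau)}{\max_id_i}\Big)V(x). \tag{13}$$

In particular, the iterates are bounded. Subgradients of a finite convex function are bounded on bounded sets, so the $d_i$ stay bounded. By (13), $V(x^k)$ decreases geometrically.

In case (d), use $V=\max\{X,Y/\varepsilon\}$ and $\tau=\max\{\theta,\ \rho+\kappa K\varepsilon\}<1$. Then (8) and (10) again give (13). ∎

### 3.2 Sharpness

**Theorem 3.4.** *Let $\omega=\gamma=1$ and $p\ge1$. In each of the following situations, some infinitely differentiable $F\in\mathcal C(\rho)$ makes Algorithm 1 approach a nonconstant periodic orbit from a nonempty open set of starting points.*

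1. *$\Lambda_1>1$, with two processors that alternate between $p$ and $q$ Jacobi sweeps.*
2. *$q\ge p+2$ and $\Lambda_2>1$, with two processors that always make $p$ and $q$ Jacobi sweeps, respectively.*
3. *$\rho^p>1-\rho$, with one processor that makes $p$ forward Gauss–Seidel sweeps.*
4. *$\rho^p>\min\{1-\rho,(1-\rho)^2/\rho^2\}$, with four processors and a suitable schedule of at least $p$ Jacobi sweeps each. Here the starting points may be required to satisfy $F(x^0)>0$.*

*Proof.* We describe $F$ by a directed graph on the unknowns. An arc $i\to j$ of cost $c$ has *value* $c+\rho x(j)$, and a terminal arc has value $c$. Set

$$F_i(x)=x(i)-\min\{\text{values of the arcs leaving }i\}.$$

An arc is *free* if $c=0$, *paid* if $c>0$, and *active* if it attains the minimum. Without loops, $F\in\mathcal C(\rho)$.

To compute a component after $j$ Jacobi sweeps, follow $j$ active arcs from that unknown. Add their costs with weights $1,\rho,\dots,\rho^{j-1}$, and add $\rho^j$ times the old value at the endpoint.

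Loops are allowed in the Jacobi examples, because they can be removed as follows. Duplicate every unknown and let each arc lead to the opposite copy of its endpoint. On vectors whose two copies agree, the rule just stated is unchanged.

In Cases 1–3 we construct a nonnegative periodic orbit on which all active arcs are unique. Near the orbit, each outer step is affine with Lipschitz constant at most $\rho^p$, so the orbit is attracting. Now convolve $F$ with a smooth symmetric probability density of small support. The result is smooth, lies in $\mathcal C(\rho)$, and agrees with $F$ near the orbit. It therefore suffices to construct the orbits.

**Case 1.** Take two cells $\{v^m_1,\dots,v^m_p\}$, $m\in\mathbb Z_2$, with free arcs

$$v^m_1\to\dots\to v^m_p\to v^{m+1}_1.$$

Add a loop of cost $1-\rho$ at each $v^m_p$. Processor $m$ has weight one on cell $m$.

Suppose that $x$ vanishes on cell $m$ and $x(v^{m+1}_j)=\rho^{p-j}-\rho^q$. At $v^m_p$, the loop has value $1-\rho$ and the free arc has value $(1-\rho)\Lambda_1$, so the loop is active. At $v^{m+1}_p$, the free arc has value zero and is active.

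Let processor $m$ make $q$ sweeps. At $v^m_j$ it obtains

$$(1-\rho)(\rho^{p-j}+\dots+\rho^{q-1})=\rho^{p-j}-\rho^q.$$

Let the other processor make $p$ sweeps. Its path from $v^{m+1}_j$ is free and ends at $v^m_j$, so it obtains zero. The cells have exchanged roles, which gives period two.

**Case 2.** The classes $\mathcal C(\rho)$ increase with $\rho$, so we may decrease $\rho$ until $1<\Lambda_2<1/\rho$. Put $\mu=1/\Lambda_2\in(\rho,1)$. For large $N$, take cells $\{v_m,u_m,w_{m,1},\dots,w_{m,p}\}$, $m\in\mathbb Z_N$, with free arcs

$$v_m\to v_{m-1},\qquad u_m\to w_{m,1}\to\dots\to w_{m,p}\to v_{m-2}.$$

Add an arc $v_m\to u_m$ of cost $\mu\rho$ and a loop at $u_m$ of cost $\mu\rho^{p+1}$. The first processor has weight one on the unknowns $w_{m,j}$ and makes $p$ sweeps. The second has weight one on the others and makes $q$ sweeps.

Let $\Phi$ be the affine outer step obtained by using the paid arcs in cell 1 and nowhere else. It is a contraction that preserves nonnegativity. Hence there is an $x\ge0$ such that $y=\Phi(x)$ equals $x$ shifted forward by one cell. We must check that the prescribed arcs are active at $x$. Put

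$$a_m=y(v_m)=x(v_{m-1})\quad(1\le m\le N),\qquad \zeta=x(u_1)=y(u_2).$$

Following the paths gives

$$a_1=\mu\Lambda_2+\rho^q\zeta=1+\rho^q\zeta,$$

$$a_m\le\rho^{m-1}+\rho^q\zeta\quad(2\le m\le q),\qquad a_m=\rho^qa_{m-q+1}\quad(q<m\le N).$$

By induction, $a_m\le\rho^{m-1}(1+\zeta)$ for $1\le m\le N$.

The path of length $q$ from $u_2$ is free and ends at $v_{N-q+p+1}$. Since $q\ge p+2$, the index $N-q+p+2$ is at most $N$, and

$$\zeta=\rho^qa_{N-q+p+2}\le\rho^N(1+\zeta).$$

Thus $\zeta\to0$ as $N\to\infty$. Also $x(w_{m,1})=y(w_{m+1,1})=\rho^pa_m$. The competing values in cell $m$ are therefore as follows.

| | Free arc | Paid arc |
|---|---|---|
| At $v_m$ | $\rho a_m$ | $\rho\mu+\rho x(u_m)$ |
| At $u_m$ | $\rho^{p+1}a_m$ | $\rho^{p+1}\mu+\rho x(u_m)$ |

For large $N$, we have $a_1\ge1>\mu+\rho^{-p}\zeta$, while $a_m\le\rho(1+\zeta)<\mu$ for $m\ne1$. So the prescribed arcs are exactly the active ones. By cyclic symmetry, the orbit has period $N$.

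**Case 3.** Choose $L>p$ with $\rho^p+\dots+\rho^L>1$. Put $h_m=p$ for $1\le m<N$, $h_N=p+1$, and $G_m=\rho^{h_m}+\dots+\rho^L$. For large $N\ge2$, the product of the $G_m$ exceeds one. We can therefore choose costs satisfying

$$0<c_m<G_{m-1}c_{m-1}\qquad(m\in\mathbb Z_N).$$

Cell $m$ consists of $v^m_1,\dots,v^m_L$. If $j<h_m$, the only arc leaving $v^m_j$ is a free arc to $v^m_{j+1}$. If $j\ge h_m$, there is a free arc to $v^{m-1}_1$ and an arc of cost $c_m$ to $v^m_{j+1}$. The latter is terminal when $j=L$.

Number the unknowns in the following order:

- first $v^N_L,\dots,v^N_{p+1}$;
- then cells $m=N-1,\dots,1$, each in the order $v^m_L,\dots,v^m_{p+1},v^m_1,\dots,v^m_p$;
- finally $v^N_1,\dots,v^N_p$.

Every arc between cells ascends in this numbering. The arc $v^m_j\to v^m_{j+1}$ ascends exactly when $j<p$. For $p$ forward Gauss–Seidel sweeps, the path rule stops after the $p$th ascending arc or at a terminal arc.

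Suppose that $x\ge0$ is supported on cell $m-1$ and that $\rho x(v^{m-1}_1)=G_{m-1}c_{m-1}$. Then the paid arcs are uniquely active in cell $m$, and the free arcs are uniquely active in all other cells.

A path from cell $m$ has at most $p-1$ ascents and ends with the terminal arc. The new values in that cell thus depend only on $m$, and $\rho y(v^m_1)=G_mc_m$. A path from $v^{m'}_j$ with $m'\ne m$ is free and stops at $v^{m'-1}_{\min\{j,p\}}$, where $x$ vanishes. So $y$ satisfies our supposition with $m+1$ in place of $m$. This gives period $N$.

**Case 4.** For large $q$, Case 1 or Case 2 applies. Its orbit is nonnegative and attracting, so the interior of its basin contains a vector $z>0$. Choose $C$ with $C\rho^p\ge\|z\|$, and $q_0>p$ with $C\rho^{q_0}\le\min_iz_i$.

Only free arcs are active in a uniform neighborhood of the constant vectors. Hence $x^0=Ce$ satisfies $F(x^0)=(1-\rho)Ce>0$, also after smoothing, and $j$ sweeps from $x^0$ give $C\rho^je$. Choose a diagonal matrix $0\le S\le I$ with

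$$z=C[\rho^pS+\rho^{q_0}(I-S)]e.$$

Split processor $t$ into two processors with weights $E_tS$ and $E_t(I-S)$. Let them make $p$ and $q_0$ sweeps, respectively, in the first outer step, and let both follow the original schedule afterwards. Then $x^1=z$. Nearby starting points are also mapped into the basin. ∎

**Remark 3.5.** Pointwise diagonal dominance cannot replace (3). In Case 1, take $q=p$ and any $\rho\in(0,1)$. Write $F_i$ as a maximum of affine functions, and multiply the function belonging to each loop by $\varepsilon\in(0,\rho^p)$. The same arcs are active and the sweeps are unchanged, so the cycle persists. Yet every Jacobian satisfies $\|D^{-1}B\|\le\rho$.

### 3.3 Damping and a safeguard

The next example is in the spirit of the oscillations caused by unequal update frequencies in [12].

**Theorem 3.6.** *Suppose that $\rho^{p+1}>4(1-\rho)$. There are a piecewise affine $F\in\mathcal C(\rho)$ on $\mathbb R^4$, a point with $F(x^0)>0$, and a rule assigning at least $p$ Jacobi sweeps to each of two processors, such that the iterates stay bounded away from $x^*$ for every sequence of outer factors $\gamma_k\in[0,1]$.*

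*Proof.* Choose $q$ with $\sigma=\rho^p-\rho^q\ge4(1-\rho)/\rho$. Take the duplicated form of

$$F(v,u)=(v,u)-\min\{\rho v,\ 1-\rho+\rho u\}(1,1),$$

with one processor for $v$ and one for $u$. Break ties in favor of the free arcs, and start at $(1,1)$. The iterates stay in $[0,1]^2$.

The linear function $\Psi=v+2(v-u)/\sigma$ equals one at the start and zero at the solution. It suffices to show that $\Psi(x)\ge1$ implies $\Psi(y)\ge1$.

If $\rho(v-u)\le1-\rho$, use the counts $(p,q)$. Then $y=(\rho^pv,\rho^qv)$. Also $v=\Psi(x)-2(v-u)/\sigma\ge1/2$, so $\Psi(y)=(2+\rho^p)v\ge1$.

Otherwise use the counts $(q,p)$. Then $y=(1,1)-(1-u)(\rho^q,\rho^p)$, and $\Psi(y)=1+(2-\rho^q)(1-u)\ge1$. ∎

Thus, under any such damping rule, a guarantee for all multisplittings needs at least $(1-o(1))\kappa\ln\kappa$ sweeps. The restriction does disappear if the iterate is capped. The following cap adapts an idea of Bertsekas and Yu [15], with a tolerance added so that it eventually has no effect.

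**Theorem 3.7.** *Let $F\in\mathcal C(\rho)$, $\omega,\gamma\in(0,1]$ and $p\ge1$. Replace the result $\hat x$ of Step (III) by*

$$x^{k+1}=\min\{\hat x,\ x^k-D^{-1}F(x^k)+(k+1)^{-2}e\}.$$

*Then $x^k\to x^*$ for every multisplitting and every $x^0$. If $F$ is differentiable at $x^*$, the cap changes only finitely many iterates.*

*Proof.* The cap equals $Jx^k+(k+1)^{-2}e$. By (8) and $Jx\ge-\rho Ye$, the numbers $Y_k$ decrease geometrically. With $\bar d_k$ the largest diagonal entry at step $k$, inequality (6) gives

$$X_{k+1}\le\Big(1-\frac{1-\rho}{\bar d_k}\Big)X_k+KY_k+(k+1)^{-2}.$$

The last two terms are summable, so the iterates are bounded. Then $\bar d_k$ is bounded, and $X_k\to0$.

If $F$ is differentiable at $0$, its subgradients are continuous there. So the exact Newton point $z=A^{-1}g$ is $o(\|x^k\|)$. Lemma 2.1, applied to $z\pm\|x^k-z\|e$, gives $\|y-z\|\le\theta\|x^k-z\|$. Also $\|Jx^k-z\|\le\rho\|x^k-z\|$.

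Hence, for large $k$, both $\hat x$ and $Jx^k$ have norm at most $\tau\|x^k\|$ for a fixed $\tau<1$. Since $\min\{\hat x,Jx^k\}\le x^{k+1}\le\hat x$, convergence is geometric. Eventually $\|\hat x-Jx^k\|<(k+1)^{-2}$, and the cap is inactive. ∎

## 4 Numerical Examples

The values in this section follow directly from the formulas. Case 1 of Theorem 3.4, with $\rho=0.8$, $p=1$ and $q=2$, is the system

$$\begin{aligned}
x_1&=\min\{0.8x_4,\ 0.2+0.8x_2\}, & x_2&=\min\{0.8x_3,\ 0.2+0.8x_1\},\\
x_3&=\min\{0.8x_2,\ 0.2+0.8x_4\}, & x_4&=\min\{0.8x_1,\ 0.2+0.8x_3\}.
\end{aligned}$$

Its solution is zero. Take $E_1=\operatorname{diag}(1,1,0,0)$, $E_2=I-E_1$ and $x^0=(0,0,0.36,0.36)^T$. As Table 2 shows, the method converges with one sweep on both processors or with two on both. It cycles when the processors take turns making the second sweep.

**Table 2.** Errors $\|x^k-x^*\|$

| Sweep counts | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
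|---|---|---|---|---|---|
| $(1,1)$ | 0.36 | 0.2 | 0.16 | 0.128 | 0.1024 |
| $(2,2)$ | 0.36 | 0.36 | 0.2304 | 0.1475 | 0.0944 |
| Exact Newton | 0.36 | 1 | 0 | 0 | 0 |
| $(2,1),(1,2),\dots$ | 0.36 | 0.36 | 0.36 | 0.36 | 0.36 |

Table 3 evaluates the thresholds. For every smaller positive $p$, Theorem 3.4 provides a counterexample.

**Table 3.** Least $p$ guaranteeing global convergence on $\mathcal C(\rho)$ when $\omega=\gamma=1$

| $\rho$ | Jacobi, $q=p$ | Jacobi, $q=p+1$ | Gauss–Seidel | Jacobi, $q=p+2$ | Arbitrary multisplitting |
|---|---|---|---|---|---|
| 0.8 | 1 | 3 | 8 | 13 | 13 |
| 0.9 | 1 | 7 | 22 | 42 | 42 |
| 0.99 | 1 | 69 | 459 | 915 | 915 |

## 5 Conclusions

For unrelaxed iterations on $\mathcal C(\rho)$, we have determined how many inner sweeps preserve the global convergence of Newton's method. In the worst case, Gauss–Seidel needs about $\kappa\ln\kappa$ sweeps, while a general multisplitting needs about $2\kappa\ln\kappa$, even from a point with $F(x^0)>0$. These restrictions come from nonlinear coupling between the unknowns. They disappear for convex almost linear systems, and a cap that needs no further evaluation of $F$ removes them on the whole class.

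The equality cases, the exact thresholds for relaxation factors below one, and over-relaxation are not settled here.

## References

[1] L.-T. Zhang, C.-Q. Li, Y.-T. Li, Convergence of Newton-relaxed Non-stationary Multisplitting Multi-parameters Methods for Nonlinear Equations, *Journal of Internet Technology*, Vol. 20, 2019, doi: 10.3966/160792642019052003015.

[2] J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[3] J. M. Ortega, W. C. Rheinboldt, Monotone Iterations for Nonlinear Equations with Application to Gauss–Seidel Methods, *SIAM Journal on Numerical Analysis*, Vol. 4, pp. 171–190, 1967.

[4] J. J. Moré, Global Convergence of Newton–Gauss–Seidel Methods, *SIAM Journal on Numerical Analysis*, Vol. 8, pp. 325–336, 1971.

[5] D. P. O'Leary, R. E. White, Multi-splittings of Matrices and Parallel Solution of Linear Systems, *SIAM Journal on Algebraic and Discrete Methods*, Vol. 6, pp. 630–640, 1985.

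[6] R. E. White, Parallel Algorithms for Nonlinear Problems, *SIAM Journal on Algebraic and Discrete Methods*, Vol. 7, pp. 137–149, 1986.

[7] R. Bru, L. Elsner, M. Neumann, Models of Parallel Chaotic Iteration Methods, *Linear Algebra and Its Applications*, Vol. 103, pp. 175–192, 1988.

[8] J. Arnal, V. Migallón, J. Penadés, Non-stationary Parallel Newton Iterative Methods for Nonlinear Problems, *Lecture Notes in Computer Science*, Vol. 1981, 2001, doi: 10.1007/3-540-44942-6_31.

[9] M. L. Puterman, M. C. Shin, Modified Policy Iteration Algorithms for Discounted Markov Decision Problems, *Management Science*, Vol. 24, pp. 1127–1137, 1978.

[10] P. G. Canbolat, U. G. Rothblum, (Approximate) Iterated Successive Approximations Algorithm for Sequential Decision Processes, *Annals of Operations Research*, Vol. 208, pp. 309–320, 2013.

[11] R. J. Williams, L. C. Baird, *Analysis of Some Incremental Variants of Policy Iteration: First Steps Toward Understanding Actor-Critic Learning Systems*, Technical Report NU-CCS-93-11, Northeastern University, 1993.

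[12] D. P. Bertsekas, J. N. Tsitsiklis, *Neuro-Dynamic Programming*, Athena Scientific, 1996.

[13] J. N. Tsitsiklis, On the Convergence of Optimistic Policy Iteration, *Journal of Machine Learning Research*, Vol. 3, pp. 59–72, 2002.

[14] B. Scherrer, M. Ghavamzadeh, V. Gabillon, B. Lesner, M. Geist, Approximate Modified Policy Iteration and Its Application to the Game of Tetris, *Journal of Machine Learning Research*, Vol. 16, pp. 1629–1676, 2015.

[15] D. P. Bertsekas, H. Yu, Distributed Asynchronous Policy Iteration in Dynamic Programming, *Proceedings of the 48th Allerton Conference on Communication, Control, and Computing*, 2010.
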